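# The Implicit Bias of Blending Learning and Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which predictor the learning-inference blending algorithm of Hazan, Schwing, McAllester and Urtasun selects when its objective has no finite minimizer. For every training set, the parameters follow a ray that solves an explicit affine variational inequality. On separable data this ray is a hard-margin structured SVM. Its margins ignore the task loss given to the algorithm and are set by the covering numbers of the entropy approximation. On partially separable data the ray can depend on the step size and on the order of the messages, although the program is convex. This bias can make the approximation far better than the likelihood it approximates. We give chains of length $4n$ on which blending needs $O(\log^2 n)$ examples, while the exact conditional random field needs more than $n$ for every $\ell_2$ regularization constant.

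## 1. Introduction

Training a structured predictor on a graphical model requires inference, and inference is expensive. Hazan, Schwing, McAllester and Urtasun (2012) reduce this cost with two shortcuts. They replace the log-loss by a sum of local log-losses, weighted by covering numbers and coupled through messages. They also alternate single sweeps of message-passing with gradient steps on the parameters. Their program is jointly convex, so with positive temperature and regularization the learned parameters do not depend on the order of the updates.

Without regularization, convexity says little about the predictor. Once the features can rule out some wrong local label at no cost to the others, the objective has no minimizer. Many directions of divergence may then approach the infimum while making different predictions. Gradient descent on logistic regression is known to choose the maximum-margin direction (Soudry et al., 2018; Ji and Telgarsky, 2018). That theory does not cover blending, whose messages diverge along with the parameters, move by exact block minimization, and lag behind their optimal values. We therefore ask which predictor blending learns, and whether either shortcut changes it.

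We characterize the limit for every training set, region graph and periodic schedule, and find that both shortcuts matter. The decomposition turns the covering numbers into a task loss: on separable data, blending maximizes the margin relative to the weighted number of wrongly labeled regions. This can reduce the sample complexity exponentially compared with exact conditional random fields (CRFs), even on a chain. The interleaving has no effect on the limit for separable data. On other data it can change the predictions permanently, for any fixed number of sweeps per gradient step.

Section 2 recalls the objective and the algorithm, and Section 3 proves the limit theorem. Section 4 describes the roles of the covering numbers and the schedule. Section 5 compares blending with exact CRFs, and Section 6 treats small positive regularization. Earlier work is discussed in Section 7.

## 2. Background

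A label is a tuple $y=(y_1,\dots,y_n)$ over finite alphabets. A region graph consists of subsets $r$ that cover $\{1,\dots,n\}$. Each region has parents $P(r)$ that contain it and children $C(r)$ that it contains. The feature vector and the task loss decompose as
$$\phi(x,y)=\sum_r\phi_r(x,y_r),\qquad \ell(y,\hat y)=\sum_r\ell_r(y_r,\hat y_r),\qquad \ell_r(y_r,y_r)=0.$$
The predictor is $y_w(x)=\arg\max_{\hat y}\langle w,\phi(x,\hat y)\rangle$.

The local polytope $\mathcal L$ consists of the families $\mu$ of distributions $\mu_r$ such that $\mu_r$ is the marginal of $\mu_p$ for each $p\in P(r)$. Labels are vertices of $\mathcal L$, and we extend $\phi(x,\cdot)$ and $\ell(y,\cdot)$ to $\mathcal L$ linearly.

### 2.1 The low dimensional objective

Fix a temperature $\epsilon>0$ and covering numbers $c_r>0$. Each training pair $s=(x,y)\in\mathcal S$ has its own messages, which define the potentials
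$$\theta_{s,r}(a)=\langle w,\phi_r(x,a)\rangle+\sum_{q\in C(r)}\lambda_{s,q\to r}(a_q)-\sum_{p\in P(r)}\lambda_{s,r\to p}(a).$$
Write $v=(w,\lambda)$. An *index* $j=(s,r,a)$ belongs to the *group* $f=(s,r)$. Set $c_j=c_r$, $\tau_j=\tau_f=\epsilon c_r$ and $\ell_j=\ell_r(y_r,a)$. Define the vector $A_j$ by the local margin
$$\langle A_j,v\rangle=\theta_{s,r}(y_r)-\theta_{s,r}(a).$$
Each group has a *reference index*, $a=y_r$, with $A_j=0$ and $\ell_j=0$. The program of Hazan et al. (2012) minimizes $F(v)+\frac C2\|w\|^2$, where
$$F(v)=\sum_f\tau_f\log\sum_{j\in f}\exp\big((\ell_j-\langle A_j,v\rangle)/\tau_f\big).\tag{1}$$
The beliefs $b_j(v)$ are the exponentials in (1), normalized within each group. They give the derivatives
$$\nabla F=-\sum_jb_jA_j,\qquad \langle u,\nabla^2F\,u\rangle=\sum_f\tau_f^{-1}\operatorname{Var}_{j\sim b_f}\langle A_j,u\rangle.\tag{2}$$
A single region $\{1,\dots,n\}$ with covering number one gives the exact extended log-loss. For $\ell=0$ this is the CRF objective.

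The messages cancel in $\sum_r\theta_{s,r}(\hat y_r)$ for every label $\hat y$. Averaging over $\hat y$ shows that a positive combination of all the $A_j$ has zero message part. Hence
$$u=(0,\lambda)\ \text{ and }\ \langle A_j,u\rangle\ge0\ \ \forall j\quad\Longrightarrow\quad\langle A_j,u\rangle=0\ \ \forall j.\tag{3}$$
In particular, $F$ attains its minimum over any set of message coordinates.

### 2.2 Blending learning and inference

Unless stated otherwise, $C=0$. Partition the coordinates into blocks $0,1,\dots,k$, where block $0$ is $w$. We write $u^i$ for block $i$ of $u$, padded with zeros. Choose $L>0$ with $\nabla^2_{ww}F\preceq LI$ everywhere, and fix $0<\eta<2/L$. From an arbitrary $v(1)$, round $t$ produces $v(t+1)$ as follows.

1. Set $w\leftarrow w-\eta\nabla_wF(v)$.
2. For $i=1,\dots,k$ in turn, minimize $F$ exactly over block $i$.

In the algorithm of Hazan et al., a block consists of the messages from one region of one example to its parents. Placing all messages in one block gives the *nested* algorithm, which solves the inference problem between gradient steps.

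Schedules that visit a message block several times per round are also covered. Give each visit its own copy of the block, and let $F$ depend on the sum of the copies. This preserves (1)–(3) and the iterates.

## 3. The limit direction of blending

We first separate the local labels that can be ruled out from the rest. Let $Z$ be the set of indices $j$ for which some $u$ satisfies $\langle A_j,u\rangle>0$ and $\langle A_{j'},u\rangle\ge0$ for all $j'$. Its complement $N$ contains the reference indices. Define
$$\mathcal Q=\{v:\ \langle A_j,v\rangle\ge\tau_j\ \text{ for }j\in Z,\quad\langle A_j,v\rangle=0\ \text{ for }j\in N\}.$$
Let $F_N$ be (1) with the indices in $Z$ deleted, and let $\bar b_j$ be its beliefs. This function depends only on the orthogonal projection $\Pi v$ onto $V=\operatorname{span}\{A_j:j\in N\}$. With $z_f=\sum_{j\in f\cap Z}b_j$, we have
$$F=F_N-\sum_f\tau_f\log(1-z_f),\tag{4}$$
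$$\rho:=\nabla F-\nabla F_N=-\sum_{j\in Z}b_jA_j+\sum_fz_f\sum_{j\in f\cap N}\bar b_jA_j.\tag{5}$$

**Lemma 1.** *The set $\mathcal Q$ is nonempty. On $V$, the function $F_N$ has compact sublevel sets and a positive definite Hessian. Its minimizer $\bar v\in V$ satisfies $F_N(\bar v)=\inf F$. The matrix $H=\nabla^2F_N(\bar v)$ satisfies $H_{00}\preceq LI$, and $Hv=0$ for all $v\in\mathcal Q$.*

**Proof:** Summing witnesses for the indices in $Z$ and scaling gives a point $u\in\mathcal Q$.

Let $e\in V$ be nonzero. Then $\langle A_j,e\rangle<0$ for some $j\in N$. Otherwise, for large $\kappa$, the vector $e+\kappa u$ would place an index of $N$ in $Z$. Every group contributes a nonnegative term to $F_N$, so $F_N$ tends to infinity along $e$, and its sublevel sets in $V$ are compact. The reference index has margin zero, so the variance along $e$ in the group of $j$ is positive. Thus the Hessian is positive definite on $V$.

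We have $F\ge F_N$. As $\kappa\to\infty$, the value and Hessian of $F$ at $\bar v+\kappa u$ converge to those of $F_N$ at $\bar v$. Finally, $\mathcal Q\subseteq V^\perp=\ker H$. $\square$

The schedule enters through the block lower triangular matrix $M$ defined by
$$M_{00}=I/\eta,\qquad M_{il}=H_{il}\quad(i\ge1,\ l\le i),\qquad M_{il}=0\quad(l>i).$$
We will show that the limit solves the variational inequality
$$v^*\in\mathcal Q,\qquad\langle Mv^*,v-v^*\rangle\ge0\quad\text{for all }v\in\mathcal Q.\tag{6}$$
Distances are measured with the matrix
$$D=M+M^\top-H=\operatorname{diag}(2I/\eta-H_{00},\,H_{11},\dots,H_{kk})$$
and its seminorm
$$|u|^2:=\tfrac12\langle u,Du\rangle\ \ge\ (1/\eta-L/2)\,\|u^0\|^2.\tag{7}$$

**Lemma 2.** *Inequality (6) has a solution, and all solutions have the same parameter part $w^*$. Moreover, $w^*\neq0$ if and only if $Z\ne\emptyset$.*

**Proof:** If $Du=0$, then $u^0=0$, and $Hu^i=0$ for each $i$ because $H\succeq0$. Hence $Mu=M^\top u=0$, and we may replace $\mathcal Q$ by its projection onto $(\ker D)^\perp$, which is a polyhedron. On that subspace $\langle u,Mu\rangle=\frac12\langle u,(D+H)u\rangle$ is positive definite.

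A variational inequality with a positive definite matrix over a nonempty closed convex set has exactly one solution (Facchinei and Pang, 2003, Theorem 2.3.3). Thus $v^*$ exists and is unique modulo $\ker D$. If $Z\neq\emptyset$, then (3) excludes $w^*=0$. If $Z=\emptyset$, then $v^*=0$ is a solution. $\square$

We now turn to the iterates. Put
$$E_t=F(v(t))-\inf F,\qquad d_t=E_t-E_{t+1},\qquad\delta(t)=v(t+1)-v(t).$$
Constants in $O(\cdot)$ may depend on everything except $t$.

No update increases $F$. By convexity, every point $v$ on a segment traversed in round $t$ has $F(v)-\inf F\le E_t\le E_1$. By (4), its projection $\Pi v$ lies in a fixed compact sublevel set of $F_N$, on which $F_N$ is strongly convex. At all such points, (4) therefore gives
$$z_f=O(E_t),\qquad\|\Pi v-\bar v\|=O(\sqrt{E_t}),\qquad 1/b_j=O(1)\ \ (j\in N).\tag{8}$$

**Lemma 3.** *We have $E_t=O(1/t)$ and $-\langle\nabla F(v(t)),v^*\rangle\ge E_t-O(d_t)$. Both $\sum_t\sqrt t\,d_t$ and $\sum_t\sqrt{d_t/t}$ are finite.*

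**Proof:** Consider one update $v\to v'=v+\delta^i$ of round $t$, with beliefs $b$ and $b'$. Direct calculation gives
$$F(v)-F(v')+\langle\nabla F(v'),\delta^i\rangle=\sum_f\tau_f\,\mathrm{KL}(b'_f\|b_f).\tag{9}$$
For a message block the inner product vanishes. The gradient step decreases $F$ by at least $(1/\eta-L/2)\|\delta^0\|^2$, and for this step the left side of (9) is at most $\frac L2\|\delta^0\|^2$. So $\|\delta^0\|^2=O(d_t)$, and (9) is $O(d_t)$ for every block. Since $\mathrm{KL}(b'_f\|b_f)\ge\sum_{j\in f}(\sqrt{b'_j}-\sqrt{b_j})^2$, we obtain
$$|b'_j-b_j|=O(\sqrt{d_t})\Big(\sqrt{b_j}+\sqrt{b'_j}\Big).\tag{10}$$

Thus the gradient changes by $O(\sqrt{d_t})$ during the round. Each of its message blocks vanishes at some point of the round, and its parameter block starts at $-\delta^0/\eta$. Therefore $\|\nabla F(v(t))\|=O(\sqrt{d_t})$.

Let $G_t=\sum_f\tau_fz_f(v(t))$. Since $v^*\in\mathcal Q$, equation (2) gives
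$$G_t\le-\langle\nabla F(v(t)),v^*\rangle=O(\sqrt{d_t}).$$
By (5), $\|\nabla F_N(v(t))\|=O(\sqrt{d_t})$, and strong convexity yields $F_N(v(t))-F_N(\bar v)=O(d_t)$. Now (4) and (8) give $E_t=G_t+O(d_t)$, which proves the stated inequality. It also gives $E_t=O(\sqrt{d_t})$. Thus $E_{t+1}\le E_t-\kappa E_t^2$ for some $\kappa>0$, and $E_t=O(1/t)$.

Finally, $\sum_{T\le t<2T}d_t\le E_T=O(1/T)$. Over this range both series sum to $O(T^{-1/2})$, the second by the Cauchy–Schwarz inequality. Summing over $T=1,2,4,\dots$ completes the proof. $\square$

The next lemma shows that a round is asymptotically a Gauss–Seidel step with a fixed matrix, even though the iterates diverge.

**Lemma 4.** *The increments satisfy*
$$M\delta(t)=-\nabla F(v(t))+O\big(\sqrt{d_t/t}\big),\qquad|\delta(t)|^2\le d_t+O\big(d_t/\sqrt t\big).$$

**Proof:** Consider again one update $v\to v'=v+\delta^i$. If $o$ is the reference index in the group of $j$, then
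$$\langle A_j,v\rangle=\ell_j+\tau_j\log(b_o/b_j).\tag{11}$$
Applying (8), (10) and (11) to $j\in N$ gives $\|\Pi\delta^i\|=O(\sqrt{d_t})$. On the segment $[v,v']$ we have $\nabla^2F_N=H+O(t^{-1/2})$, and both Hessians vanish on $V^\perp$. Hence $\nabla F_N$ changes by $H\delta^i+O(\sqrt{d_t/t})$.

For $j\in Z$, equations (8) and (10) give $b'_j-b_j=O(\sqrt{d_t/t})$. Also $z_f=O(1/t)$, and $\bar b$ changes by $O(\sqrt{d_t})$. So the vector $\rho$ in (5) changes by $O(\sqrt{d_t/t})$, and
$$\nabla F(v')-\nabla F(v)=H\delta^i+O\big(\sqrt{d_t/t}\big).$$
For $i\ge1$, sum this over the updates $0,\dots,i$ and take block $i$, where the gradient has just vanished. This is block $i$ of the first claim. Block $0$ holds exactly.

For the second claim it suffices to show that update $i$ decreases $F$ by at least $|\delta^i|^2-O(d_t/\sqrt t)$, because $D$ is block diagonal.

For a message block, the decrease equals the right side of (9). The chain rule for relative entropy gives $\mathrm{KL}(b'_f\|b_f)\ge(1-z'_f)\,\mathrm{KL}(\bar b'_f\|\bar b_f)$, where $z'_f=O(1/t)$. Identity (9) for $F_N$ and Taylor's theorem give
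$$\sum_f\tau_f\,\mathrm{KL}(\bar b'_f\|\bar b_f)=\tfrac12\langle\delta^i,H\delta^i\rangle+O(d_t/\sqrt t),$$
as required.

For the gradient step, the decrease is $\|\delta^0\|^2/\eta-\frac12\langle\delta^0,\nabla^2F(\tilde v)\delta^0\rangle$ for some $\tilde v\in[v,v']$. By (2) and (8), $\nabla^2F(\tilde v)=H+O(t^{-1/2})$. The decrease is therefore $|\delta^0|^2+O(d_t/\sqrt t)$. $\square$

Since $M$ need not be symmetric, we cannot treat a round as gradient descent in another norm. We instead compare each increment with $v^*/t$.

**Theorem 1.** *For every training set, initialization, schedule and step size as in Section 2.2,*
$$w(t)=w^*\log t+o\big(\sqrt{\log t}\big),$$
*where $w^*$ is determined by (6).*

**Proof:** Let $\gamma=\langle Mv^*,v^*\rangle$. The point $v^*$ minimizes the linear function $\langle Mv^*,\cdot\rangle$ over $\mathcal Q$. Linear programming duality provides multipliers with
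$$Mv^*=\sum_j\alpha_jA_j,\qquad\alpha_j\ge0\ \ (j\in Z),\qquad\gamma=\sum_{j\in Z}\alpha_j\tau_j.$$
By (8), (11) and Lemma 3, $\langle A_j,v(T)\rangle$ is bounded for $j\in N$ and is at least $\tau_j\log T-O(1)$ for $j\in Z$. Therefore
$$\langle Mv^*,v(T)\rangle\ge\gamma\log T-O(1).\tag{12}$$

Put $\xi_t=\delta(t)-v^*/t$. Since $Hv^*=0$, we have $Dv^*=(M+M^\top)v^*$. Expanding the square and applying Lemmas 3 and 4 gives
$$\begin{aligned}t|\xi_t|^2&=t|\delta(t)|^2-\langle v^*,M\delta(t)\rangle-\langle Mv^*,\delta(t)\rangle+\gamma/t\\&\le(td_t-E_t)+\big(\gamma/t-\langle Mv^*,\delta(t)\rangle\big)+O\big(\sqrt t\,d_t+\sqrt{d_t/t}\big).\end{aligned}$$
Sum over $1\le t<T$. The first term equals $(t-1)E_t-tE_{t+1}$, so its sum is nonpositive. The sum of the second is bounded above by (12). The errors are summable by Lemma 3. Thus $\sum_tt|\xi_t|^2<\infty$.

For each fixed $T_0$, the Cauchy–Schwarz inequality now gives
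$$|v(T)-v^*\log T|\le O(1)+\Big(\sum_{t\ge T_0}t|\xi_t|^2\Big)^{1/2}\sqrt{1+\log T}.$$
The tail sum tends to zero as $T_0$ grows, and (7) completes the proof. $\square$

## 4. Covering numbers and message schedules

### 4.1 Covering numbers as a task loss

Define the *covering loss* $\ell_c(y,\mu)=\sum_rc_r(1-\mu_r(y_r))$. At a label, it is the total covering number of the regions that contain an error. Consider the hard-margin structured SVM
$$w_c=\arg\min\Big\{\|w\|:\ \langle w,\phi(x,y)-\phi(x,\mu)\rangle\ge\ell_c(y,\mu)\quad\forall(x,y)\in\mathcal S,\ \mu\in\mathcal L\Big\}.\tag{13}$$
We call $\mathcal S$ *separable* if (13) is feasible. Equivalently, some $w$ makes every training label the unique maximizer over $\mathcal L$. For arbitrary $\mathcal S$, let $w^\circ$ be the shortest $w$ such that $(w,\lambda)\in\mathcal Q$ for some $\lambda$.

**Theorem 2.**

*(a) If $\mathcal S$ is separable, then $w^*=\epsilon w_c$ for every task loss, schedule and admissible step size.*

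*(b) For every $\mathcal S$, the nested algorithm has $w^*=w^\circ$.*

*(c) For every $\mathcal S$ and every fixed schedule, $\|w^*-w^\circ\|=O(\sqrt\eta)$ as $\eta\to0$.*

**Proof:** Fix $w$ and $s=(x,y)$. Dualizing the marginalization constraints gives
$$\max_{\mu\in\mathcal L}\big\{\ell_c(y,\mu)-\langle w,\phi(x,y)-\phi(x,\mu)\rangle\big\}=\min_\lambda\sum_r\max_a\big\{c_r\mathbf 1[a\ne y_r]-\langle A_{s,r,a},v\rangle\big\}.\tag{14}$$
Each summand on the right is nonnegative. Hence $w$ is feasible for (13) exactly when some messages give every non-reference index $j$ a margin of at least $c_j$. For separable data, $N$ therefore contains only reference indices, $H=0$, and $w^\circ=\epsilon w_c$.

In (a) and (b) we have $Mv=(w/\eta,0)$ on $\mathcal Q$. In (a) this holds because $H=0$. In (b) the message part of $Mv$ is that of $Hv=0$. In both cases (6) is the optimality condition for $w^\circ$.

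For (c), choose $v^\circ=(w^\circ,\lambda^\circ)\in\mathcal Q$ and put $u=v^*-v^\circ\in\ker H$. Using (6) and $\langle w^\circ,w^*-w^\circ\rangle\ge0$, we get
$$|u|^2=\langle Mu,u\rangle\le-\langle Mv^\circ,u\rangle\le-\sum_{i\ge1}\Big\langle H\sum_{l\le i}(v^\circ)^l,\ u^i\Big\rangle\le\kappa|u|.$$
The last step is the Cauchy–Schwarz inequality for $H$, and $\kappa$ does not depend on $\eta$. Now apply (7). $\square$

For the exact extended log-loss, $\ell_c$ is the zero-one loss. For a pairwise model with $c_r=1$, it counts the wrong nodes and the edges that touch them. The decomposition thus demands larger margins against larger errors, even when no task loss is supplied.

### 4.2 Dependence on the order of the messages

Without separability, part (c) cannot be strengthened to equality. Take two variables in $\{0,1\}$, the regions $\{1\},\{2\},\{1,2\}$, and $\epsilon=c_r=1$, $\ell=0$. The only training pair is $(x,00)$, with features in $\mathbb R^2$ given by
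$$\phi_{\{i\}}(x,y_i)=y_ie_i,\qquad\phi_{\{1,2\}}(x,y)=-y_1e_1-y_2e_2-\mathbf 1[y_1\ne y_2](e_1+e_2).$$
These features can rule out $01$ and $10$, but they cannot distinguish $00$ from $11$. By (2), we may take $L=3/2$.

**Theorem 3.** *Run $K\ge1$ sweeps per gradient step on this example, with $0<\eta\le1$, and put $\kappa=3\eta/(4(4^K-1))$. If each sweep updates node $1$ before node $2$, then*
$$w^*=\frac{(1+\kappa,\ 1)}{2+\kappa}.$$
*The opposite order exchanges the two coordinates. On a test object with $\phi(x',y)=(y_1+y_2)(e_1-e_2)$, the two orders predict $11$ and $00$, respectively, for all large $t$.*

**Proof:** Let $\lambda_i$ be the message of node $i$ at label $1$ minus its message at label $0$, summed over the $K$ copies. Put $u_i=\lambda_i-w_i$. Up to constants, the node potentials are $-u_iy_i$, and the edge potential is
$$u_1y_1+u_2y_2-(w_1+w_2)\mathbf 1[y_1\ne y_2].$$
The wrong node labels have margins $u_1$ and $u_2$, and the edge label $11$ has margin $-u_1-u_2$. These sum to zero, so the three indices lie in $N$. The edge labels $01$ and $10$ lie in $Z$. Thus
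$$\mathcal Q=\{u_1=u_2=0,\ w_1+w_2\ge1\},$$
$$F_N=\log(1+e^{-u_1})+\log(1+e^{-u_2})+\log(1+e^{u_1+u_2}).$$
The minimum of $F_N$ is at $u=0$, and $\langle v,Hv\rangle=\frac14\big(u_1^2+u_2^2+(u_1+u_2)^2\big)$.

We construct $v^*$ block by block. Take the stated $w^*$ and put $\gamma=\kappa w_2^*/\eta$. The partial sum containing only block $0$ has $u=-w^*$. Choose each successive copy of the first message so that the partial sum has $\frac14(2u_1+u_2)=-\gamma$. Choose each copy of the second so that it has $u_1+2u_2=0$.

A sweep then maps $u_2$ to $\gamma+u_2/4$. After $K$ sweeps,
$$u_2=\tfrac43\gamma(1-4^{-K})-4^{-K}w_2^*=0,\qquad u_1=-2u_2=0,$$
so $v^*\in\mathcal Q$. By the definition of $M$, every $v\in\mathcal Q$ satisfies
$$\langle Mv^*,v\rangle=\langle w^*,w\rangle/\eta-\gamma\lambda_1=(w_2^*/\eta)(w_1+w_2).$$
This is minimized at $v^*$, which proves (6). The opposite order is symmetric. By Theorem 1, $w_1(t)-w_2(t)$ tends to $+\infty$ for the first order and to $-\infty$ for the second. $\square$

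The nested algorithm has $w^*=(\frac12,\frac12)$ here. All these runs drive the same convex objective to its infimum, so the objective gap cannot tell their predictors apart.

## 5. The statistical aspects of blending

The covering loss puts small and large errors on a common scale. As a result, the classical leave-one-out argument bounds the probability of making any error in the label, with no explicit dependence on the size of the graph.

**Theorem 4.** *Suppose that almost surely $\|\phi_r(x,a)-\phi_r(x,y_r)\|\le Rc_r$ for all $r$ and $a$. Suppose also that a fixed vector of norm at most $B$ almost surely satisfies the constraints of (13). Train by blending on $m$ independent examples. With probability at least $1-R^2B^2/(m+1)$ over these examples and an independent test pair, $y_{w(t)}(x)=y$ for all large $t$.*

**Proof:** The constraints of an example are $\langle w,\psi\rangle\ge1$, where
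$$\psi=\frac{\phi(x,y)-\phi(x,\mu)}{\ell_c(y,\mu)}$$
and $\mu\ne y$ ranges over the vertices of $\mathcal L$. The assumption on the features gives $\|\psi\|\le R$.

Solve (13) on $m+1$ examples. The solution is $w=\sum_\psi\alpha_\psi\psi$, with $\alpha\ge0$ supported on tight constraints and $\sum_\psi\alpha_\psi=\|w\|^2\le B^2$. Let $\alpha_s$ be the total multiplier of example $s$, and let $w'$ be the solution without $s$. Since $\langle w',w-w'\rangle\ge0$,
$$\|w-w'\|^2\le\sum_\psi\alpha_\psi\langle\psi,w-w'\rangle\le\alpha_sR\|w-w'\|.$$
The second inequality holds because the terms of the other examples are nonpositive.

If $\langle w',\psi\rangle\le0$ for a constraint of $s$, then $1\le R\|w-w'\|\le\alpha_sR^2$. This happens for at most $R^2B^2$ examples. By exchangeability, $w_c$ makes the test label the unique maximizer with the stated probability. Theorems 1 and 2 transfer this to $w(t)$. $\square$

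Exact CRFs have no such guarantee, and tuning their regularization does not provide one.

**Theorem 5.** *Let $n\ge1$ and $\Lambda=2\log(16n)$. There are features on a binary chain of $4n$ nodes, and a distribution, with the following properties.*

*(a) With nodes and edges as regions and $c_r=1$, Theorem 4 applies with $R^2B^2\le1600\Lambda^2$.*

*(b) If $1\le m\le n$, then with probability at least $9/10$ over the training set and the test pair, the exact regularized CRF mislabels at least $n$ test nodes, simultaneously for all $C>0$ and $\epsilon>0$.*

*(c) On the same event, unregularized gradient descent on the exact extended log-loss, with any task loss and any $\epsilon>0$, mislabels at least $n$ test nodes for all large $t$.*

**Proof:** An object is a pair $(\sigma,\iota)$, uniform on $\{0,1\}\times\{1,\dots,10n^2\}$. Its true label equals $\sigma$ at every node. The parameters are $w=(p,q,J,h,\zeta_1,\dots,\zeta_{10n^2})$.

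Divide the chain into four segments of length $n$. For a label $\hat y$, let $n_i$ count the nodes of segment $i$ that differ from $\sigma$. Let $n_0$ count the edges inside segment $4$ whose endpoints disagree. Define the features by
$$\langle w,\phi(x,\hat y)\rangle=-Jn_0-\sum_{i=1}^4g_in_i,$$
where the fields are
$$g_1=p,\qquad g_2=-\frac p2+\frac q{5\Lambda},\qquad g_3=\frac J\Lambda,\qquad g_4=h-J+\zeta_\iota.$$

*Part (a).* Local feature differences have norm at most $\sqrt3$. The vector with $(p,q,J,h)=(3,\,22.5\Lambda,\,3\Lambda,\,3\Lambda+3)$ and $\zeta=0$ has squared norm at most $533\Lambda^2$, and all its fields equal $3$. It satisfies the constraints of (13), because on a chain $\ell_c(y,\mu)\le3\sum_i(1-\mu_i(y_i))$.

*Part (b).* With probability at least $1-m(m+1)/(20n^2)\ge9/10$, the $m+1$ values of $\iota$ are distinct. We work on this event. Rescaling $w$ and $C$ reduces the claim to $\epsilon=1$.

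The minimizer is unique. By symmetry, the coordinates $\zeta_\iota$ seen in training share a value $\zeta$, and the others vanish. On a training example, let $\pi_i$ be the expectation of $n_i/n$ under the CRF. Thus $\pi_i=1/(1+e^{g_i})$ for $i=1,2,3$. With $\nu=C/(mn)$, stationarity reads
$$\nu p=\pi_1-\frac{\pi_2}2,\quad\nu q=\frac{\pi_2}{5\Lambda},\quad\nu J=\pi_0+\frac{\pi_3}\Lambda-\pi_4,\quad\nu h=\pi_4,\quad\zeta=\frac hm.\tag{15}$$

The test fields are $g_1,g_2,g_3$ and $h-J$. If one of the first three is negative, its whole segment is mislabeled. Otherwise $J\ge0$, and $h-J<0$ would mislabel all of segment $4$. Suppose, for a contradiction, that all four are nonnegative.

The first two segments force the regularization to be weak. From $g_2\ge0$ we get $\pi_2\le\frac12$ and
$$\nu p\le\frac{2\nu q}{5\Lambda}\le\frac1{25\Lambda^2}<\frac18.$$
If $\nu\ge2/(25\Lambda^2)$, then $p\le\frac12$ and $\pi_1\ge\frac38$. Equation (15) would then give $\nu p\ge\frac18$. Hence $\nu<2/(25\Lambda^2)<1/(12\Lambda^2)$.

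From (15) and $h\ge J$ we also obtain
$$\nu(J+h)\ge\frac{\pi_3}\Lambda,\qquad\pi_4\ge\frac{\pi_3}{2\Lambda}.\tag{16}$$
Our choice of $\Lambda$ gives $e^{\Lambda/2}=16n$ and $e^{\Lambda/2-1}>\Lambda$, so
$$e^{\Lambda-1}>16n\Lambda.\tag{17}$$

First suppose $J\le\Lambda$. Then $\pi_3>\frac14$, and (16) gives $J+h>3\Lambda$. So the training field satisfies $g_4\ge h-J>\Lambda$. Correcting a maximal run of $l$ wrong nodes in segment $4$ multiplies the probability by at least $e^{l\Lambda}$. This operation is injective for each fixed run, and at most $l$ runs of length $l$ contain a given node. Therefore
$$\pi_4\le\sum_{l\ge1}le^{-l\Lambda}\le2e^{-\Lambda}<\frac1{8\Lambda},$$
contradicting (16).

Now suppose $J>\Lambda$. The training field satisfies $g_4\ge h/m\ge J/n$. The correct labeling of segment $4$ has weight one, and $\pi_4$ is at most the total weight of the others. Separating the constant wrong labeling from the nonconstant ones, and using $ne^{-J}\le1$, gives
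$$\pi_4\le e^{-ng_4}+2\big((1+e^{-J})^{n-1}-1\big)\le4ne^{-J}.$$
On the other hand, (16) gives $\pi_4\ge e^{-J/\Lambda}/(4\Lambda)$. Hence $e^{\Lambda-1}<e^{J(1-1/\Lambda)}\le16n\Lambda$, contradicting (17).

*Part (c).* Apply Theorems 1 and 2 with a single region. The limit direction is the shortest $w$ with margin one against every wrong label. Its constraints include $g_1,g_2\ge1$, $J\ge\Lambda$, and $h-J+\zeta_\iota\ge1/n$ for each training example, and these imply all the others. The shortest solution has $J=\Lambda$ and $h=\frac m{m+1}(\Lambda+\frac1n)$. Its test field on segment $4$ is
$$h-J=\frac{m/n-\Lambda}{m+1}<0,$$
so that segment is eventually mislabeled. $\square$

Blending thus reaches any fixed accuracy on the whole label with $O(\log^2n)$ examples, while the exact CRF still mislabels a quarter of the chain after $n$ examples. The exact loss asks for a margin of only $1/n$ per node against flipping the last segment. The features specific to each training example supply that margin, and they do not help at test time. The covering loss asks for a constant margin per node.

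## 6. Extensions: temperature and regularization

Hazan et al. (2012) leave open how $\epsilon$ and $C$ interact when the task loss is nonzero. For separable data and small $C$, the covering loss answers this question: to leading order, they act only through $\beta=\epsilon\log(1/C)$.

**Theorem 6.** *Let $\mathcal S$ be separable. Let $w_{\epsilon,C}$ be the parameters that minimize $F+\frac C2\|w\|^2$, and let $w[\beta]$ solve (13) with $\ell_c$ replaced by $\ell+\beta\ell_c$. As $C\to0$, uniformly in $0<\epsilon\le1$,*
$$\|w_{\epsilon,C}-w[\beta]\|=o(1+\beta),\qquad\beta=\epsilon\log(1/C).$$

**Proof:** Constants here do not depend on $\epsilon$ or $C$. As in (14), feasibility for $w[\beta]$ means that some messages give each non-reference index a margin of at least $\ell_j+\beta c_j$. A multiple of $w_c$ is feasible, so $\|w[\beta]\|=O(1+\beta)$.

At $w[\beta]$ with such messages, every non-reference exponential in (1) is at most $C$, so $F=O(\epsilon C)$. Since $F\ge0$, a regularized minimizer $v=(w,\lambda)$ satisfies
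$$\|w\|^2\le\|w[\beta]\|^2+O(\epsilon),\qquad F(v)=O\big(C(1+\beta)^2\big).$$
Put $X=(1+\beta)/\epsilon\ge\log(1/C)$. For each non-reference $j$, the inequality $e^a-1\le ae^a$ gives
$$\ell_j-\langle A_j,v\rangle\le\tau_j\log\big(e^{F(v)/\tau_j}-1\big)\le F(v)+\tau_j\log\frac{F(v)}{\tau_j}\le(\kappa-\beta)c_j,$$
where $0\le\kappa=O\big(C(1+\beta)^2+\epsilon\log X\big)$. Both $C(1+\beta)$ and $(\log X)/X$ tend to zero uniformly, so $\kappa=o(1+\beta)$.

The vector $w'=w+\kappa w_c$ is therefore feasible. Since $w[\beta]$ is the shortest feasible vector,
$$\|w'-w[\beta]\|^2\le\|w'\|^2-\|w[\beta]\|^2=O\big(\epsilon+\kappa(1+\beta)\big)=o\big((1+\beta)^2\big).\qquad\square$$

The learned parameters tend to the SVM for the supplied task loss when $\beta\to0$. When $\beta\to\infty$, as happens at any fixed temperature, their direction tends to that of $w_c$.

## 7. Related work

Interleaving message updates with parameter updates goes back to Hazan and Urtasun (2010) and Meshi et al. (2010). Hazan et al. (2012) extend it to region graphs and covering numbers, and Chen et al. (2015) apply it to deep models. The convergence guarantees of Hazan et al. concern the objective and the beliefs, which do not determine the predictor when $C=0$.

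Rosset et al. (2003) connect vanishing regularization with margin maximization, and Theorem 6 uses a comparison argument of the same kind. Soudry et al. (2018) identify the direction of gradient descent on separable data. Ji and Telgarsky (2018) treat logistic regression on arbitrary data, and Ji et al. (2020) show that gradient descent and the regularization path share their limit direction. Gunasekar et al. (2018) obtain maximum margins in other norms from steepest descent. In these works the limit solves a maximum-margin or regularized problem. Theorem 1 contains gradient descent as the case $k=0$. To our knowledge, it is the first characterization that allows cyclic exact block updates on partially separable data, where a nonsymmetric variational inequality is needed.

The closest precedent for Theorem 2(a) is Kini et al. (2021). They show in imbalanced classification that multiplicative adjustments of the logits change the limiting margins, while additive ones do not. Covering numbers and task losses play these two roles here.

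Several ingredients of Section 3 are borrowed. The split into $Z$ and $N$ follows Mukherjee et al. (2013) and Ji and Telgarsky (2018). Rates of order $1/t$ without a finite minimizer are known for AdaBoost (Mukherjee et al., 2013) and for the Sinkhorn algorithm (Wang, 2026). The matrix $M+M^\top-H$ is classical in the study of splitting methods for singular systems (Keller, 1965). The pairing of $tE_t$ with a linear function in Theorem 1 is modeled on the Lyapunov function for Lotka–Volterra systems (Goh, 1977).

Program (13) is a max-margin Markov network (Taskar et al., 2003). Cortes et al. (2016) give general margin bounds for such predictors. The proof of Theorem 4 is the leave-one-out argument for SVMs (Vapnik, 1998), and our contribution there is that blending inherits the bound. Approximate inference can harm learning (Kulesza and Pereira, 2007), while strongly convex approximations can help through stability (Wainwright, 2006; London et al., 2015). Theorem 5 exhibits a different benefit, on a model where exact inference is easy. Bello et al. (2019) prove minimax lower bounds that apply to all learners. We know of no earlier exponential separation between this decomposed likelihood and the exact likelihood with its best regularization constant.

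## 8. Conclusion and Discussion

We have identified the ray followed by unregularized blending on an arbitrary training set. The covering numbers set its margins, so choosing an entropy approximation also means choosing a loss function. This choice can save exponentially many examples compared with exact CRF training. When some local labels remain ambiguous, the lag of the messages can also change the direction.

The results have limits. Theorem 1 assumes a constant step size and $\epsilon,c_r>0$, and its directional convergence is only logarithmic in $t$. Theorem 5 is a worst-case statement. It does not cover early stopping or exact loss-augmented training with tuned $C$, which by Theorem 6 can approach a margin-rescaled SVM. Finite-time guarantees, growing step sizes and covering numbers of mixed sign remain open.
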